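# Exact Extremal Means in Kolmogorov's Inequality for Independent Bernoulli Random Variables: Large Samples with Restricted Means or Small Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the probability that the average of independent Bernoulli random variables exceeds its expectation by at least $\epsilon$ at some time $k\ge n$. For $\epsilon$ below an absolute constant and every $n\ge\epsilon^{-2}$, its maximum over all sequences of means is found exactly, together with all maximizing sequences. For every $\epsilon<\frac12$ and $n\ge(2+1/\epsilon)^2$, when the expected averages are at most $\frac12-\epsilon$, the known bound $(1-4\epsilon^2)^{n/2}$ is lowered to a Student tail probability, which is attained for even $n$.

*Keywords and phrases:* Kolmogorov inequalities, unequal means, extremal problems, boundary crossing.

## 1. Introduction

Let $Y_1,Y_2,\dots$ be independent Bernoulli random variables with means $\mathbf p=(p_1,p_2,\dots)$. For $0<\epsilon<\frac12$ put

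$$\Pi_n(\mathbf p)=P\Big[\sup_{k\ge n}(\bar Y_k-\bar p_k)\ge\epsilon\Big],\qquad \bar Y_k=\frac1k\sum_{i=1}^kY_i,\quad \bar p_k=\frac1k\sum_{i=1}^kp_i .$$

When the means are equal, Kolmogorov (1963) showed that $\Pi_n\le e^{-2n\epsilon^2(1-\epsilon)}$. Later refinements include Christofides (1994), Antonov and Kruglov (2010) and Giuliano Antonini, Kruglov and Volodin (2023). Unequal means were studied by Turner, Young and Seaman (1995) and by Mavrikiou (2007), whose two bounds are

$$(1-4\epsilon^2)^{n/2}\qquad\text{and}\qquad \exp\{-n(2\epsilon^2+\tfrac13\epsilon^4e^{\epsilon^2/4})\},$$

the first for $\bar p_k+\epsilon<\frac12$ or $\bar p_k\ge\frac12+\frac13\epsilon$. Howard et al. (2020) give a general theory of exponential bounds of this kind. For a fixed sample size, Talagrand (1995) and Bentkus (2004) recover, up to constants, the factor that such bounds miss. Storopoli (2026) solves related extremal problems in which the means may depend on the past. None of these works, to our knowledge, gives the largest value of $\Pi_n$.

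This paper determines how far the two bounds can be lowered. Let $\rho=\big(\frac{1-2\epsilon}{1+2\epsilon}\big)^2$ and, for $n\epsilon\le h\le n$,

$$T_n=\frac{\int_{2\epsilon}^1(1-t^2)^{n/2-1}dt}{\int_0^1(1-t^2)^{n/2-1}dt},\qquad R_n(h)=E\min\{1,\rho^{\,h-B}\},\quad B\sim \mathrm{Bin}\Big(n,\frac hn-\epsilon\Big).$$

Theorem 3.1 shows that $\Pi_n\le T_n$ if $n\ge(2+1/\epsilon)^2$ and $\bar p_k+\epsilon\le\frac12$ for all $k\ge n$. This bound is attained for even $n$.

Theorem 3.2 needs no restriction on the means. For $\epsilon$ below an absolute constant and $n\ge\epsilon^{-2}$, the maximum of $\Pi_n$ equals the maximum of $R_n(h)$ over integers $h$, and every maximizing sequence has the form

$$\mathbf p^h:\qquad p_i=\frac hn-\epsilon\quad(i\le n),\qquad p_i=\frac12-\epsilon\quad(i>n).$$

The same formula is false when the means may depend on the past, so no argument valid for all martingales can give it.

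## 2. Preliminaries

Write $S_k=Y_1+\dots+Y_k$, $\xi_i=Y_i-p_i-\epsilon$ and $Z_k=\xi_1+\dots+\xi_k$. By the strong law, $\Pi_n=P(Z_k\ge0\text{ for some }k\ge n)$. Put

$$\theta=\ln\frac{1+2\epsilon}{1-2\epsilon},\qquad \lambda=2\theta,\qquad \gamma=2\sinh\theta-2\theta>0,\qquad \eta_i=p_i+\epsilon-\frac12 .$$

Then $\rho=e^{-\lambda}$, and direct calculation gives

$$Ee^{\lambda(Y_i-1/2)}=1+2\eta_i\sinh\theta,\qquad Ee^{\theta(Y_i-1/2)}=\sqrt{1-4\epsilon^2}\,(1+\eta_i\sinh\theta).\tag{1}$$

*Tilting by $t$* means weighting the law of a variable $S$ by $e^{tS}/Ee^{tS}$. A sum of independent Bernoulli variables remains such a sum after tilting.

The first lemma supplies the lower bounds.

**Lemma 2.1**

If $2h$ is an integer, then $\Pi_n(\mathbf p^h)=R_n(h)$.

*Proof:* Here $Z_n=S_n-h\in\frac12\mathbb Z$. The later steps are $\pm\frac12$, upward with probability $\frac12-\epsilon$. By the gambler's ruin formula, the walk ever rises by $m/2$ with probability $\rho^{m/2}$, for $m=1,2,\dots$. ∎

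Darroch (1964) proved that a sum of independent Bernoulli variables is unimodal, with its modes within distance one of its mean. We use this in the following form.

**Lemma 2.2**

If $S$ is such a sum, then $P(S=j-1)\le P(S=j)$ for $j\le ES-1$, and $P(S=j+1)\le P(S=j)$ for $j\ge ES+1$.

**Lemma 2.3**

Let $U$ be a standard Cauchy variable, $\phi=\arctan(2\epsilon U)$, $n\ge2$, and

$$I(b)=E(\cos^2\phi+b^2\sin^2\phi)^{n/2},\qquad |b|\le1 .$$

(a) $Ee^{2\mathrm ij\phi}=e^{-\theta|j|}$ for every integer $j$.

(b) $T_n=(1-4\epsilon^2)^{n/2}I(0)$. For even $n$, also $T_n=R_n(n/2)$.

(c) $1/I(0)\le\sqrt{\pi/2}\,(s+1/s)$, where $s=2\epsilon\sqrt n$.

(d) $(1-b^2)I(b)\le I(0)$.

*Proof:* (a) We have $e^{2\mathrm i\phi}=(1+2\mathrm i\epsilon U)/(1-2\mathrm i\epsilon U)$. This function of $U$ is bounded and analytic in the upper half-plane and equals $e^{-\theta}$ at $U=\mathrm i$. The Poisson formula gives the claim for $j\ge0$, and symmetry gives it for $j<0$.

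(b) With $t=2\epsilon$,

$$(1-t^2)^{n/2}I(0)=\frac1\pi\int_{\mathbb R}\Big(\frac{1-t^2}{1+t^2y^2}\Big)^{n/2}\frac{dy}{1+y^2}.$$

The derivative in $t$ is $-\frac{nt}{\pi}(1-t^2)^{n/2-1}\int(1+t^2y^2)^{-n/2-1}dy$, a constant multiple of $(1-t^2)^{n/2-1}$. The limits at $t=0$ and $t=1$ are $1$ and $0$, so the function is $T_n$. For even $n$, (a) gives

$$R_n(n/2)=(1-4\epsilon^2)^{n/2}\sum_j\binom nj2^{-n}e^{-\theta|j-n/2|}=(1-4\epsilon^2)^{n/2}E\cos^n\phi=T_n .$$

(c) Let $N$ be standard normal and independent of $U$. Then

$$I(0)\ge Ee^{-s^2U^2/2}=Ee^{\mathrm isNU}=Ee^{-s|N|}=2e^{s^2/2}P(N>s)\ge\sqrt{\frac2\pi}\,\frac{s}{1+s^2},$$

by the usual lower bound for Mills' ratio.

(d) The density $m(t)$ of $|\phi|$ is proportional to $(4\epsilon^2\cos^2t+\sin^2t)^{-1}$, so it decreases on $(0,\pi/2)$. For $0<y<1$ let $G=1-y\sin^2t$ and $J(y)=\int_0^{\pi/2}G^{n/2}m\,dt$.

The function $\sin^2t-t\sin2t$ has integral zero on $(0,\pi/2)$ and changes sign once, from negative to positive. Its integral against the decreasing function $G^{n/2-1}m$ is therefore nonpositive. Hence

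$$-yJ'(y)=\frac{ny}2\int\sin^2t\;G^{n/2-1}m\,dt\le-\int tm\,\frac{\partial G^{n/2}}{\partial t}\,dt\le\int(m+tm')G^{n/2}dt\le J(y).$$

Thus $yJ(y)$ is nondecreasing. Take $y=1-b^2$. ∎

**Lemma 2.4**

Let $n\ge(2+1/\epsilon)^2$ and $K=4n\epsilon^2\int_0^1t(1+2\epsilon t)^{-2}dt$. Then $I(b)\le I(0)e^{Kb^2}$ for $|b|\le1$.

*Proof:* We have $K\ge2n\epsilon^2/(1+2\epsilon)^2\ge2$. If $b^2\le\frac34$, then $-\ln(1-b^2)\le2b^2$ and Lemma 2.3(d) applies.

If $b^2>\frac34$, it suffices to show that $1/I(0)\le e^{3K/4}$, since $I(b)\le1$. From $K\ge(\ln2-\frac12)s^2$ we get $2\le s\le\sqrt{5.2K}$. By Lemma 2.3(c),

$$1/I(0)\le\sqrt{\pi/2}\,\big(\sqrt{5.2K}+1/\sqrt{5.2K}\big).$$

At $K=2$ the right side is less than $4.44<e^{3/2}$. Its logarithmic derivative is at most $1/(2K)<\frac34$. ∎

For the rest of this section, $n\epsilon^2\ge1$ and $\epsilon$ is smaller than a suitable absolute constant. The positive constants $c,C$ and those in $O(\cdot)$ are absolute. Note that $\lambda=8\epsilon+O(\epsilon^3)$ and $\gamma=O(\epsilon^3)$. Put

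$$\beta=7\epsilon,\qquad v=\frac1n\sum_{i=1}^np_i(1-p_i).$$

**Lemma 2.5**

If $v\le0.15$, then $\Pi_n(\mathbf p)<R_n(n/2)$. If $v>0.15$, then $P(Z_n=z-1)\le e^{\beta}P(Z_n=z)$ for all $z\le0$.

*Proof:* The function $\psi(t)=\ln Ee^{tZ_n}$ satisfies $\psi'(0)=-n\epsilon$ and $nve^{-t}\le\psi''(t)\le nve^t$ for $t\ge0$.

Let $v\le0.15$ and $t=20\epsilon/3$. A Bernoulli variance is at most $\frac14$, so $Ee^{t\xi_i}\le e^{t^2/8-t\epsilon}\le1$ and $e^{tZ_k}$ is a supermartingale. The maximal inequality of Ville (1939) gives

$$\Pi_n\le e^{\psi(t)}\le\exp\{-n\epsilon^2(\tfrac{20}3-\tfrac{10}3e^t)\}\le e^{-3.3n\epsilon^2}.$$

Let $m\in\{n,n+1\}$ be even. Lemma 2.1, applied to the constant sequence $\frac12-\epsilon$, gives $R_n(n/2)\ge R_m(m/2)$. Since $\sqrt{\pi/2}(s+1/s)\le e^{0.29s^2}$ for $s\ge2$, Lemma 2.3 gives

$$R_m(m/2)\ge(1-4\epsilon^2)^{m/2}e^{-1.16m\epsilon^2}>e^{-3.3n\epsilon^2}.$$

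If $v>0.15$, the mean of $Z_n$ tilted by $\beta$ is $\psi'(\beta)\ge n\epsilon(1.05e^{-\beta}-1)\ge1$. Apply Lemma 2.2 to the tilted law. ∎

The main difficulty lies after time $n$. Means slightly above $\frac12-\epsilon$ give $Ee^{\lambda\xi_i}>1$, so they are better than $\frac12-\epsilon$ while the walk is far below zero. However, they move the walk off $\frac12\mathbb Z$, and it then overshoots zero. The next two lemmas show that the loss from overshoot outweighs the gain.

Fix two smooth functions, independent of $\epsilon$:

- $\chi$ has period $\frac12$, and $\chi(x)=x$ for $|x|\le0.2$;
- $\zeta$ has period $1$ and values in $[0,1]$, with $\zeta=0$ on $[-0.05,0.55]$ and $\zeta=1$ on $[0.6,0.9]$.

Define

$$u=-\gamma\chi+\epsilon^{7/2}\zeta,\qquad V(x)=e^{-\lambda x+u(x)}.$$

Then $u,u',u''$ are $O(\epsilon^3)$. The function $V$ is decreasing, $V(x+1)=\rho V(x)$, and $V(x)=\rho^x$ for $x\in\frac12\mathbb Z$.

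The variable $\xi_i$ takes the values $a_i=\frac12-\eta_i$ and $a_i-1$. Call a pair $(i,x)$ *exceptional* if $|\eta_i|<0.01$ and $x\in[0.02,0.48]+\mathbb Z$.

**Lemma 2.6**

There are variables $\xi_i^+\ge\xi_i$, with the pairs $(\xi_i,\xi_i^+)$ independent, such that:

(a) if $a_i\le0$, then $\xi_i^+\equiv0$; otherwise $\xi_i^+\in\{a_i,a_i-1\}$, both values have positive probability, and $E\xi_i^+e^{\beta\xi_i^+}\ge0$;

(b) $EV(x-\xi_i^+)\le(1+C\epsilon^{7/2})V(x)$ if $(i,x)$ is exceptional, and $EV(x-\xi_i^+)\le V(x)$ otherwise;

(c) if $x\in\frac12\mathbb Z$ and $EV(x-\xi_i^+)=V(x)$, then either $\xi_i^+\equiv0$, or $\eta_i=0$ and $\xi_i^+=\xi_i$.

*Proof:* We drop the index. If $a\le0$, take $\xi^+=0$. Otherwise $0<a<1$, and the quantity to be estimated is

$$\Gamma=\ln\frac{EV(x-\xi^+)}{V(x)}=\ln Ee^{\lambda\xi^+}+u(x-a)-u(x).$$

Suppose first that $E\xi e^{\beta\xi}<0$. Obtain $\xi^+$ by raising the probability of the value $a$, using independent randomization, until this expectation vanishes. After tilting by $\beta$, with expectation $\tilde E$, the variable $\xi^+$ has mean zero and variance $a(1-a)$. Therefore

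$$\ln Ee^{\lambda\xi^+}=\ln\tilde Ee^{(\lambda-\beta)\xi^+}-\ln\tilde Ee^{-\beta\xi^+}=a(1-a)\big(-24\epsilon^2+O(\epsilon^3)\big).$$

By periodicity, $|u(x-a)-u(x)|\le C\epsilon^3\min(a,1-a)$. Hence $\Gamma<0$.

If $E\xi e^{\beta\xi}\ge0$, take $\xi^+=\xi$. By (1),

$$\ln Ee^{\lambda\xi}=\ln(1+2\eta\sinh\theta)-2\theta\eta\le\gamma\eta-30\epsilon^2\eta^2,$$

so that

$$\Gamma\le\gamma[\eta-\chi(x+\eta)+\chi(x)]-30\epsilon^2\eta^2+\epsilon^{7/2}[\zeta(x-\tfrac12+\eta)-\zeta(x)].$$

This is negative if $|\eta|\ge0.01$. Let $|\eta|<0.01$. The first two terms sum to at most $C\epsilon^3|\eta|-30\epsilon^2\eta^2$, whose maximum over $\eta$ is $O(\epsilon^4)$. Modulo $1$ there are three cases.

- If $x\in[0.02,0.48]$, then $\Gamma\le C\epsilon^{7/2}$.
- If $x\in[0.6,0.9]$, the last bracket equals $-1$, so $\Gamma<0$.
- If $x\in(-0.1,0.02)\cup(0.48,0.6)$, the first bracket vanishes and $\zeta(x-\frac12+\eta)=0$. Thus $\Gamma\le-30\epsilon^2\eta^2$.

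This proves (b) and (c). ∎

**Lemma 2.7**

If $v>0.15$, then

$$\Pi_n(\mathbf p)\le E\min\{1,V(-Z_n)\}.$$

If also $n(\bar p_n+\epsilon)\in\frac12\mathbb Z$, equality requires $p_i=\frac12-\epsilon$ for every $i>n$.

*Proof:* Let $X_k=-Z_n-\sum_{n<i\le k}\xi_i^+$ and $\tau=\inf\{k\ge n:X_k\le0\}$. Then $\Pi_n\le P(\tau<\infty)$. Each $X_k$ takes values in a nonrandom translate of $\mathbb Z$.

We first show that enough probability stays near zero. For $y>0$ put

$$r_k(y)=\frac{P(X_k=y,\ \tau>k)}{ye^{\beta y}},$$

and put $r_k(y)=0$ for $y\le0$. We claim that

$$r_k(y+1)\le r_k(y)\qquad(y>0,\ k\ge n).\tag{2}$$

This is a monotone-ratio property of the kind familiar from total positivity (Karlin, 1968). For $k=n$ it follows from Lemma 2.5, and a step $\xi_{k+1}^+\equiv0$ preserves it.

For any other step write $a=a_{k+1}$, $A=e^{\beta a}P(\xi_{k+1}^+=a)$ and $A'=e^{\beta(a-1)}P(\xi_{k+1}^+=a-1)$. Then

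$$r_{k+1}(y)=A\,\frac{y+a}{y}\,r_k(y+a)+A'\,\frac{(y+a-1)_+}{y}\,r_k(y+a-1).$$

By Lemma 2.6(a), $\delta=Aa+A'(a-1)\ge0$. So (2) at time $k$ gives

$$r_{k+1}(y)\ge\Big(A+A'+\frac\delta y\Big)r_k(y+a)\ge\Big(A+A'+\frac\delta{y+1}\Big)r_k(y+a)\ge r_{k+1}(y+1),$$

and the claim follows.

Now let $\Lambda_k=E[V(X_k);\tau>k]$ and $W_k=P(\tau\le k)+\Lambda_k$. Choose $x\in(0,1]$ with $X_k\in x+\mathbb Z$. Then

$$W_{k+1}-W_k=\Big(\frac{EV(x-\xi_{k+1}^+)}{V(x)}-1\Big)\Lambda_k-E[V(X_{k+1})-1;\ \tau=k+1].\tag{3}$$

The last expectation is nonnegative. Hence $W_{k+1}\le W_k$ if $(k+1,x)$ is not exceptional.

In the exceptional case put $\omega=P(X_k=x,\tau>k)$. Since $x\ge0.02$, (2) gives

$$\Lambda_k\le\omega\sum_{j\ge0}(1+50j)e^{-(\lambda-\beta)j}\le C\epsilon^{-2}\omega .$$

From $x$, the next step leads with probability at least $0.4$ to $x-a_{k+1}\le-0.01$. The last expectation in (3) is thus at least $c\epsilon\omega$, and

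$$W_{k+1}-W_k\le(C\epsilon^{3/2}-c\epsilon)\omega\le0 .$$

Consequently $P(\tau<\infty)\le W_n=E\min\{1,V(-Z_n)\}$.

Suppose finally that $X_n\in\frac12\mathbb Z$ and that equality holds. Then $W_k$ is constant and $\Pi_n=P(\tau<\infty)=W_n$. Every $\Lambda_k$ is positive, because $P(Z_n<0)>0$ and $P(\xi_i^+\le0)>0$. By (3), Lemma 2.6(c) and induction, each $i>n$ has either $\eta_i=0$ and $\xi_i^+=\xi_i$, or $\xi_i^+\equiv0$. The first alternative occurs infinitely often, since $\Lambda_k\to0$.

Assume that $\xi_m^+\equiv0$ for some $m>n$. Apart from pauses, $X$ is a walk with steps $\pm\frac12$ and positive drift. So the event

$$\{\xi_m<0,\quad \tau>m,\quad \min_{k>m}X_k=0\}$$

has positive probability. On this event $\tau<\infty$, but $Z_k<0$ for all $k\ge n$. This contradicts $\Pi_n=P(\tau<\infty)$. ∎

It remains to optimize the first $n$ means. We use the pairwise averaging method of Hoeffding (1956), although the function involved is not convex.

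**Lemma 2.8**

For fixed $\bar p_n$, the unique maximizer of $E\min\{1,V(-Z_n)\}$ is $p_1=\dots=p_n$.

*Proof:* Let $H=n(\bar p_n+\epsilon)$ and $f_m(j)=\min\{1,\rho^{m-j}\}$. On the integers, $j\mapsto\min\{1,V(H-j)\}$ is a convex combination of the two functions $f_m$ with $m=\lfloor H\rfloor$ and $m=\lfloor H\rfloor+1$.

Let $S'=Y_3+\dots+Y_n$. For fixed $p_1+p_2$, the expectation $Ef_m(S_n)$ is affine in $p_1p_2$. Its slope is the expected second difference of $f_m$ at $S'$, namely

$$(1-\rho)\Big[\sum_{j\ge1}(1-\rho)\rho^{j-1}P(S'=m-1-j)-P(S'=m-1)\Big].\tag{4}$$

After tilting by $2\epsilon$, the mean of $S'$ is at most $n\bar p_n+n\epsilon/2\le H-1/(2\epsilon)$. Lemma 2.2 therefore gives

$$P(S'=m-1-j)\ge e^{2\epsilon j}P(S'=m-1)\qquad(1\le j\le0.4/\epsilon).$$

As $\epsilon\to0$,

$$\sum_{1\le j\le0.4/\epsilon}(1-\rho)\rho^{j-1}e^{2\epsilon j}\longrightarrow\int_0^{0.4}8e^{-6t}dt>1.2 .$$

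So (4) is positive if $P(S'=m-1)>0$. It is also positive if $P(S'=m-1)=0$, because $ES'<m-2$. Averaging two unequal means thus strictly increases the expectation. A maximizer exists by compactness, and the lemma follows. ∎

**Lemma 2.9**

Let $\Psi(H)=E\min\{1,V(H-B)\}$, where $B\sim\mathrm{Bin}(n,p)$ and $p=H/n-\epsilon$. If $h$ is an integer and $p(1-p)\ge0.145$ for all $H\in[h,h+1]$, then $\Psi$ is strictly convex on $[h,h+1]$.

*Proof:* Write $V=V(H-h)$ and $G=E[\rho^{h-B};B\le h]$, so that $\Psi=P(B>h)+VG$. Let $B_1\sim\mathrm{Bin}(n-1,p)$, $d=P(B_1=h)$ and $G_1=E[\rho^{h-B_1};B_1\le h]$. Primes denote derivatives in $H$.

Conditioning on one trial, and using $(Ef(B))'=E[f(B_1+1)-f(B_1)]$, we obtain

$$G=(1-p)G_1+p\,\frac{G_1-d}{\rho},\qquad G'=\frac{G_1-d}\rho-G_1 .$$

Eliminating $G_1$ gives $G'=((1-\rho)G-d)/D$, where $D=\rho+p(1-\rho)$. Hence

$$\Psi'=d\,(1-V/D)+\kappa VG,\qquad \kappa=(1-\rho)/D-\lambda+u'(H-h).$$

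Since $D=1+O(\epsilon)$ and $D'=(1-\rho)/n=O(\epsilon^3)$,

$$1-V/D=O(\epsilon),\quad (V/D)'=-\lambda+O(\epsilon^2),\quad \kappa=O(\epsilon^2),\quad \kappa'=O(\epsilon^3).$$

Also $d'/d=(h-(n-1)p)/(np(1-p))=O(\epsilon)$. For $1\le j\le h$,

$$\frac{P(B=j-1)}{P(B=j)}\le\frac{(p+\epsilon)(1-p)}{p(1-p-\epsilon)}\le1+7\epsilon.\tag{5}$$

As $P(B=h)=O(d)$, a geometric sum gives $G=O(d/\epsilon)$, and so $(VG)'=O(d)$. Therefore

$$\Psi''=d'(1-V/D)-d\,(V/D)'+\kappa'VG+\kappa(VG)'=d\,\big(\lambda+O(\epsilon^2)\big)>0 .\qquad∎$$

## 3. Main Results

**Theorem 3.1**

Let $0<\epsilon<\frac12$ and $n\ge(2+1/\epsilon)^2$. If $\bar p_k+\epsilon\le\frac12$ for all $k\ge n$, then

$$P\Big[\sup_{k\ge n}(\bar Y_k-\bar p_k)\ge\epsilon\Big]\le T_n .$$

The constant sequence $p_i=\frac12-\epsilon$ gives equality for even $n$, and gives at least $T_{n+1}$ for odd $n$.

*Proof:* Put $w_i=\eta_i\sinh\theta$ and

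$$M_k=\exp\Big\{\lambda\Big(S_k-\frac k2\Big)-2\sum_{i\le k}w_i\Big\}=\exp\Big\{\lambda Z_k-\gamma\sum_{i\le k}\eta_i\Big\}.$$

By (1), $M_k$ is a supermartingale. The hypothesis says that $\sum_{i\le k}\eta_i\le0$ for $k\ge n$, so $Z_k\ge0$ implies $M_k\ge1$. Ville's inequality, applied conditionally at time $n$, gives

$$\Pi_n\le E\min\{1,M_n\}=E\big[M_n^{1/2}e^{-\theta|S_n-y|}\big],\qquad y=\frac n2+\frac1\theta\sum_{i\le n}w_i .$$

Let $\tilde E$ denote expectation after tilting by $\theta$. By (1),

$$\Pi_n\le(1-4\epsilon^2)^{n/2}\,\Big[\prod_{i=1}^n(1+w_i)e^{-w_i}\Big]\,\tilde Ee^{-\theta|S_n-y|}.\tag{6}$$

The numbers $b_i=2\tilde EY_i-1\in[-1,1]$ satisfy $2\epsilon b_i=w_i/(1+w_i)$. With $K$ as in Lemma 2.4, it follows that

$$w_i-\ln(1+w_i)=4\epsilon^2b_i^2\int_0^1\frac{t\,dt}{(1-2\epsilon b_it)^2}\ge\frac Knb_i^2 .\tag{7}$$

The last expectation in (6) is convex in $y$ between consecutive integers, so it suffices to bound it for integer $y$. We use a standard Fourier argument; compare Baillon, Cominetti and Vaisman (2016). Lemma 2.3(a), Hölder's inequality and Lemma 2.4 give

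$$\tilde Ee^{-\theta|S_n-y|}\le E\prod_{i=1}^n(\cos^2\phi+b_i^2\sin^2\phi)^{1/2}\le\prod_{i=1}^nI(b_i)^{1/n}\le I(0)\exp\Big\{\frac Kn\sum_{i=1}^nb_i^2\Big\}.$$

Together with (6) and (7), this yields $\Pi_n\le(1-4\epsilon^2)^{n/2}I(0)=T_n$. The statements about the constant sequence follow from Lemmas 2.1 and 2.3(b) and from $\Pi_n\ge\Pi_{n+1}$. ∎

For small $\epsilon$ the extremal problem can be solved with arbitrary means.

**Theorem 3.2**

There is an absolute constant $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$.

(1) Let $\mathcal H$ be the set of integers in $[n\epsilon,n]$. Then, over all sequences of means,

$$\max_{\mathbf p}P\Big[\sup_{k\ge n}(\bar Y_k-\bar p_k)\ge\epsilon\Big]=\max_{h\in\mathcal H}\sum_{j=0}^n\binom nj\Big(\frac hn-\epsilon\Big)^j\Big(1-\frac hn+\epsilon\Big)^{n-j}\Big(\frac{1-2\epsilon}{1+2\epsilon}\Big)^{2(h-j)_+}.$$

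(2) Over the sequences with $\bar p_n+\epsilon\le\frac12$, the same formula holds with $\mathcal H$ consisting of $n/2$ and the integers in $[n\epsilon,n/2]$.

In both cases the maximizing sequences are exactly the $\mathbf p^h$ for which $h\in\mathcal H$ maximizes the right side.

*Proof:* The right side is $R^*=\max_{\mathcal H}R_n(h)$, and it is attained by Lemma 2.1. Note that $\Psi=R_n$ on $\frac12\mathbb Z$. We have $R_n(n/2)\le R^*$, either because $n/2\in\mathcal H$ or by Lemma 2.9. So Lemma 2.5 gives $\Pi_n<R^*$ whenever $v\le0.15$.

Let $v>0.15$ and $H=n(\bar p_n+\epsilon)$. By concavity, $\bar p_n(1-\bar p_n)>0.15$. The interval $[\lfloor H\rfloor,\lfloor H\rfloor+1]$ therefore lies in $[n\epsilon,n]$ and satisfies the hypothesis of Lemma 2.9. Either $H\in\mathcal H$, or $H$ lies strictly between two points of $\mathcal H$ in this interval. Lemmas 2.7, 2.8 and 2.9 give, in turn,

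$$\Pi_n(\mathbf p)\le E\min\{1,V(-Z_n)\}\le\Psi(H)\le R^* .$$

Suppose that equality holds throughout. Strict convexity forces $H\in\mathcal H$ and $R_n(H)=R^*$. Lemma 2.8 forces $p_1=\dots=p_n$, and Lemma 2.7 forces $p_i=\frac12-\epsilon$ for $i>n$. ∎

As in Mavrikiou (2007), let $g(p,\epsilon)$ be the Kullback–Leibler divergence of the Bernoulli law with mean $p+\epsilon$ from the one with mean $p$. The formula

$$g(p,\epsilon)=\int_0^\epsilon\frac{(\epsilon-t)\,dt}{(p+t)(1-p-t)}$$

shows that $g$ is strictly convex in $p$, with a unique minimizer $p_*\in(\frac12-\epsilon,\frac12)$.

**Corollary 3.3**

Fix $\epsilon\le\epsilon_0$, and put $q=p_*+\epsilon$ and $z=\frac{q(1-p_*)}{p_*(1-q)}$. As $n\to\infty$,

$$\max_{\mathbf p}\Pi_n(\mathbf p)\sim\frac{z(1-\rho)}{(z-1)(1-\rho z)}\cdot\frac{e^{-ng(p_*,\epsilon)}}{\sqrt{2\pi nq(1-q)}} .$$

For all large $n$, no sequence of equal means attains the maximum.

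*Proof:* By the last proof, only integers $h$ for which $p=h/n-\epsilon$ satisfies $p(1-p)\ge0.15$ matter. Define $q$ and $z$ from this $p$ in place of $p_*$, and let $B^*\sim\mathrm{Bin}(n,q)$. Then

$$R_n(h)=e^{-ng(p,\epsilon)}\sum_{j\in\mathbb Z}z^{-j}\min\{1,\rho^{-j}\}P(B^*=h+j).$$

By (5), $1<z\le1+7\epsilon<1/\rho$. Since $h$ is the mode of $B^*$, Stirling's formula and dominated convergence show that $R_n(h)$ is asymptotic to the stated expression with $p$ in place of $p_*$, uniformly in this range.

Rounding $n(p_*+\epsilon)$ to an integer changes $ng$ by $O(1/n)$. The asymptotic formula follows, and the maximizing values of $p$ tend to $p_*$. Since $p_*\ne\frac12-\epsilon$, the maximizing sequences are not constant for large $n$. ∎

**Remarks**

(1) The suprema above do not change if "$\ge\epsilon$" is replaced by "$>\epsilon$" and the restrictions on the means are made strict. Indeed, lowering $p_1$ by $\delta>0$ in an extremal sequence makes these inequalities strict and loses at most $\delta$ in probability.

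(2) $T_n$ is the two-sided tail of Student's distribution with $n$ degrees of freedom at $2\epsilon\sqrt{n/(1-4\epsilon^2)}$. Its ratio to $(1-4\epsilon^2)^{n/2}$ is $I(0)<1$, which is asymptotic to $(2\pi n\epsilon^2)^{-1/2}$ as $n\to\infty$. For $\epsilon=0.05$ and $n=1000$ the bound falls from about $0.0066$ to about $0.0015$. Theorem 3.1 does not cover the alternative hypothesis $\bar p_k\ge\frac12+\frac13\epsilon$.

(3) Theorem 3.1 needs some lower bound on $n$. For $n=8$ and $\epsilon=\frac1{16}$, the sequence $\mathbf p^{1/2}$ gives $\frac79$, whereas $T_8<0.74$.

(4) We have not computed $\epsilon_0$, but it must be less than $\frac14$. At $\epsilon=\frac14$, take $p_i=\frac5{12}$ for $i>n$, so that the steps are $\frac13$ and $-\frac23$. The probability of ever rising by $\frac13$ is the least positive root of $s=\frac5{12}+\frac7{12}s^3$, namely $s=(\sqrt{189}-7)/14$. Since $s^3>\frac19=\rho$, this continuation exceeds $R_n(h)$ for every integer $h\in[n\epsilon,n]$.

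(5) Theorem 3.2(1) fails if $p_i$ is allowed to be the conditional mean of $Y_i$ given the past. By (1), $Ee^{\lambda\xi_i}>1$ when $\eta_i=1/(2m)$ and $m$ is large. Start from an extremal sequence, and insert $m$ such steps at the first time $k\ge n$ at which $Z_k\le-m$, if there has been no crossing. These steps cannot reach zero, and they return the walk to $\frac12\mathbb Z$. They multiply the conditional crossing probability by $(Ee^{\lambda\xi_i})^m>1$.

(6) The proof of Theorem 3.3 in Mavrikiou (2007) bounds the probability for the supremum by the Chernoff bound at time $n$. That step is not valid for all sequences of means, as $\mathbf p^{n\epsilon}$ shows: its first $n$ means vanish, but its crossing probability is positive. The step is not used here.
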